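\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\dW}{W^{\downarrow}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{\bf Sharp Geometric approximation of the Beta-Binomial stick-breaking prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Beta-Binomial stick-breaking prior with parameters $(\kappa,\alpha,\theta)$ is known to converge in distribution to the Geometric process as $\kappa\to\infty$. Here the exact asymptotics of the Wasserstein distance between the two priors, with total variation cost, are obtained for all $\alpha$ and $\theta$. The distance has order $\kappa^{-1/2}$ for $\alpha>1$, order $\kappa^{-1/2}\log\kappa$ for $\alpha=1$ and order $\kappa^{-\alpha/2}$ for $\alpha<1$, and the leading constant is identified in each case.

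Samples of size $n$ from the two priors are shown to merge in total variation if and only if $n=o(\kappa)$, with a Gaussian limit profile when $n$ is proportional to $\kappa$. The rate at which consecutive weights become ordered is also determined.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Beta-Binomial Markov chain, Geometric process prior, Phase transition, Stick-breaking prior, Wasserstein distance

\section{Introduction}

Many families of Bayesian nonparametric priors are designed to contain a simpler model as a limit. To use such a family one needs to know when the simpler model is an adequate substitute, and how much data it takes to tell the two apart. We study these questions for species sampling processes \citep{P06} on a Polish space $S$,
\begin{equation}\label{eq:sb}
\mu=\sum_{j\ge1}w_j\delta_{\xi_j},\qquad w_j=v_j\prod_{i<j}(1-v_i).
\end{equation}
The atoms $\xi_j$ are i.i.d.\ from a diffuse law $P_0$ and independent of the length variables $v_j\in[0,1]$. We write $W=(w_j)_{j\ge1}$, and $\dW$ for its decreasing rearrangement. Since $\mu$ retains $\dW$ but not the labels of the weights, a lower bound on the distance between two such priors must survive every relabelling.

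Independent $\Be(1,\theta)$ length variables give the Dirichlet process \citep{F73,S94}. A single $\lambda\sim\Be(\alpha,\theta)$, repeated forever, gives the Geometric process \citep{FMW10}. \cite{GMN20} joined these models through the Beta-Binomial stick-breaking (BBSB) prior, whose length variables form a stationary Markov chain with a dependence parameter $\kappa$. Their main result, Theorem 3.2, identifies the case $\kappa=0$, $\alpha=1$ as the Dirichlet process and proves convergence in distribution to the Geometric process as $\kappa\to\infty$. They also show that $\Prob[w_{j+1}<w_j]\to1$, and ask at what rate.

Later work has widened the scope of this limit theorem. \cite{GM23} treat exchangeable length variables, and \citet[Theorem 2.4]{GLMP26} give a convergence criterion, without a rate, for general Markov length variables. The closest quantitative study is that of \cite{PDM23}. They analyse the Kullback--Leibler divergence from the Geometric process for i.i.d.\ and Dirichlet-driven exchangeable length variables, using among others the coupling $\lambda=v_1$, and deduce upper bounds in total variation. Transport distances between laws of random probability measures are studied by \cite{N16} and \cite{CL24}. We are not aware of an earlier rate, upper or lower, for the BBSB limit.

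We strengthen the limit theorem of \cite{GMN20} in two ways, both of them optimal. First, we find the exact asymptotics of the smallest expected total variation distance that a coupling of the two random measures can achieve. There is a phase transition at $\alpha=1$, the very value for which the BBSB family joins the Dirichlet and Geometric processes. Second, convergence in distribution amounts to weak convergence of samples of each fixed size. We prove that the samples merge in total variation up to size $n=o(\kappa)$ and no further, and we compute the limiting distance at the threshold. In addition, we answer the question on the ordering of the weights: the rate is $\kappa^{-\alpha/3}$.

Section~\ref{sec:chain} describes the chain of length variables for large $\kappa$. The main results are in Section~\ref{sec:prior}, and Section~\ref{sec:mix} records what they imply for mixtures. All proofs are in the Appendix.

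\section{Scaling limits of the Beta chain}\label{sec:chain}

Fix $\alpha,\theta>0$ and an integer $\kappa\ge1$. The Beta chain is defined by
\[
v_1\sim\Be(\alpha,\theta),\qquad x_i\mid v_i\sim\Bin(\kappa,v_i),\qquad v_{i+1}\mid x_i\sim\Be(\alpha+x_i,\theta+\kappa-x_i).
\]
It is a marginal of the Beta-Binomial Gibbs sampler \citep[see][]{DKS08}, and it is stationary with density $f(p)=p^{\alpha-1}(1-p)^{\theta-1}/\mathsf{B}(\alpha,\theta)$. We write $\Prob_p$ and $\Esp_p$ for conditioning on $v_1=p\in(0,1)$, and set
\[
q=1-p,\qquad y_j=\sqrt\kappa\,(v_j-v_1),\qquad \eps=\eps_\kappa(p)=\frac{1}{p\sqrt\kappa}.
\]
The letter $C$ denotes finite constants that depend only on $\alpha$ and $\theta$.

\begin{prop}\label{prop:moments}
The Beta chain has the following properties.
\begin{itemize}
\item[\emph{a)}] $\Esp_p[y_j^2]\le C(jp+j^2/\kappa)$ for all $j\geq 1$. In particular, $\Esp_p[y_j^2]\le C(1+jp)^2$ if $\eps\le1$.
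\item[\emph{b)}] If $p=p_\kappa$ satisfies $\kappa pq\to\infty$, then $y_2/\sqrt{pq}\dto\mathsf{N}(0,2)$ under $\Prob_p$.
\end{itemize}
\end{prop}

Geometric weights with parameter $p$ are spread over about $1/p$ indices. By a), the relative change of the chain over that many steps is of order at most $\eps$, provided $\eps\le1$. A different behaviour appears when $p$ is of order $\kappa^{-1/2}$. To describe it, let $B$ be a standard Brownian motion and let $X$ be the nonnegative solution of
\begin{equation}\label{eq:X}
dX_t=\alpha\,dt+\sqrt{2X_t}\,dB_t,\qquad X_0=x>0.
\end{equation}
Thus $2X$ is a squared Bessel process of dimension $2\alpha$. The next result follows from classical limit theorems.

\begin{prop}\label{prop:scaling}
Let $\kappa\to\infty$ and $p=p_\kappa$. Under $\Prob_p$:
\begin{itemize}
\item[\emph{(i)}] If $p\to\ell\in(0,1)$, then $(y_j)_{j\ge1}\dto\big(\sqrt{2(1-\ell)}\,B_{(j-1)\ell}\big)_{j\ge1}$ in $\R^\N$.
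\item[\emph{(ii)}] If $p\to0$ and $\eps\to0$, then $(y_{\lfloor t/p\rfloor+1})_{t\ge0}\dto\sqrt2\,B$ in Skorokhod space.
\item[\emph{(iii)}] If $p=x/\sqrt\kappa$, then $(\sqrt\kappa\,v_{\lfloor t\sqrt\kappa\rfloor+1})_{t\ge0}\dto X$ in Skorokhod space.
\end{itemize}
\end{prop}

\section{Distance to the Geometric process}\label{sec:prior}

Let $\mu^{(\kappa)}$ be the BBSB process, that is, \eqref{eq:sb} driven by the Beta chain. Its weights sum to one \citep[Proposition 3.1]{GMN20}. Let $\mu^{(\infty)}$ be the Geometric process with the same $P_0$. Its weights are $g(\lambda)$, where $\lambda\sim\Be(\alpha,\theta)$ and $g_j(p)=pq^{j-1}$.

The laws of these two processes are mutually singular for every $\kappa$. Indeed, $w_2^\downarrow=w_1^\downarrow(1-w_1^\downarrow)$ for Geometric weights, whereas any finite set of BBSB weights has a joint density. We therefore compare them through the Wasserstein distance
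\[
D_\kappa=\inf\Esp\,\big\|\mu^{(\kappa)}-\mu^{(\infty)}\big\|.
\]
The infimum is over all couplings, and $\|P-Q\|=2\dTV(P,Q)=2\sup_A|P(A)-Q(A)|$. This cost dominates the L\'evy--Prokhorov metric, so $D_\kappa\to0$ implies $\mu^{(\kappa)}\dto\mu^{(\infty)}$.

Some notation is needed for the limiting constants. For $h>0$ put $(\iota_hw)(t)=h^{-1}w_{\lfloor t/h\rfloor+1}$. This embeds the summable sequences isometrically in $L^1=L^1(0,\infty)$, and it commutes with decreasing rearrangement. Define the linearised stick-breaking map
\[
(L_py)_j=g_j(p)\Big(y_j-\frac pq\sum_{i<j}y_i\Big).
\]
For $\ell\in(0,1)$ let
\[
Z_\ell=\iota_\ell L_\ell\big(\sqrt{2(1-\ell)}\,B_{(j-1)\ell}\big)_{j\ge1},\qquad T_\ell=\iota_\ell L_\ell(1,1,\ldots),
\]
and for $\ell=0$ let
\[
Z_0(t)=\sqrt2\,e^{-t}\Big(B_t-\int_0^tB_u\,du\Big),\qquad T_0(t)=e^{-t}(1-t).
\]
The function $Z_\ell$ describes the fluctuation of the weights, and $T_\ell$ is tangent to the curve of Geometric weights. The mean distance from the fluctuation to the tangent line is
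\[
\Psi(\ell)=\Esp\Big[\min_{a\in\R}\|Z_\ell-aT_\ell\|_1\Big],\qquad \ell\in[0,1),
\]
which does not depend on $\alpha$ or $\theta$. Finally, with $X$ as in \eqref{eq:X}, put $\rho_x(t)=X_t\exp(-\int_0^tX_u\,du)$ and $\bar\rho_x(t)=xe^{-xt}$. For $\alpha<1$ define
\[
\Lambda_\alpha=\sup_\phi\int_0^\infty x^{\alpha-1}\big(\Esp[\phi(\rho_x^\downarrow)]-\phi(\bar\rho_x)\big)\,dx,
\]
where $\phi$ ranges over the $1$-Lipschitz functions on $L^1$.

\begin{theo}\label{theo:main}
For every $\theta>0$ and every diffuse $P_0$, the following hold as $\kappa\to\infty$.
\begin{itemize}
\item[\emph{(i)}] If $\alpha>1$, then $\sqrt\kappa\,D_\kappa\to\Esp[\Psi(\lambda)/\lambda]$.
\item[\emph{(ii)}] If $\alpha=1$, then $\dfrac{\sqrt\kappa}{\log\kappa}\,D_\kappa\to\dfrac\theta2\,\Psi(0)$.
\item[\emph{(iii)}] If $\alpha<1$, then $\kappa^{\alpha/2}D_\kappa\to\Lambda_\alpha/\mathsf{B}(\alpha,\theta)$.
\end{itemize}
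All three limits are finite and strictly positive.
\end{theo}

For $\alpha>1$ the distance comes from typical values of $v_1$. For $\alpha<1$ it comes from the rare event that $v_1$ is of order $\kappa^{-1/2}$. At $\alpha=1$ all scales in between contribute equally, which produces the logarithm. The coupling $\lambda=v_1$ always attains the correct order. To attain the constants in (i) and (ii) we shift $v_1$ so as to absorb the tangential part of the fluctuation, and then show that restoring the Beta marginal has negligible cost.

The ordering of the weights is decided at the larger scale $v_1\approx\kappa^{-1/3}$. The next result sharpens Corollary 3.3(ii) of \cite{GMN20} and gives the rate requested in their discussion.

\begin{prop}\label{prop:order}
For all $\alpha,\theta>0$, the probability $\Prob[w_{j+1}\ge w_j]$ does not depend on $j$, and
\[
\lim_{\kappa\to\infty}\kappa^{\alpha/3}\,\Prob[w_{j+1}\ge w_j]=\frac{4^{\alpha/3}\,\Gamma(\alpha/3+1/2)}{2\sqrt\pi\,\alpha\,\mathsf{B}(\alpha,\theta)}.
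\]
\end{prop}

\subsection{Distribution of the sample}

Let $\gamma_1,\ldots,\gamma_n$ be conditionally i.i.d.\ from a random probability measure. Write $\Delta(n,\kappa)$ for the distance $\dTV$ between the marginal laws of $(\gamma_1,\ldots,\gamma_n)$ under $\mu^{(\kappa)}$ and under $\mu^{(\infty)}$. It bounds the distance between the two laws of any statistic, such as the partition of the sample or its number of groups.

Let $\eta_j,\eta_j'$, $j\ge1$, be independent standard normal variables. For $p\in(0,1)$ and $c\in[0,\infty)$ set
\begin{equation}\label{eq:Y}
Y_j=q^{-(j-1)/2}\eta_j+\sqrt{2c}\,\sum_{i<j}\eta_i',
\end{equation}
and let $Q_{p,c}$ be the Gaussian law of $(Y_{j+1}-Y_j)_{j\ge1}$. Define
\[
\Phi(c)=\int_0^1\dTV(Q_{p,c},Q_{p,0})f(p)\,dp,\qquad \Phi(\infty)=1.
\]

\begin{theo}\label{theo:sample}
Let $\alpha,\theta>0$. If $\kappa\to\infty$ and $n/\kappa\to c\in[0,\infty]$, then $\Delta(n,\kappa)\to\Phi(c)$. Moreover, $\Phi(0)=0$ and $0<\Phi(c)<1$ for $0<c<\infty$. Consequently, as $\kappa\to\infty$,
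\begin{itemize}
\item[\emph{(i)}] $\Delta(n,\kappa)\to0$ if and only if $n/\kappa\to0$;
\item[\emph{(ii)}] $\Delta(n,\kappa)\to1$ if and only if $n/\kappa\to\infty$.
\end{itemize}
\end{theo}

In \eqref{eq:Y} the first term is the error made in estimating $v_j$ from the sample, and the second is the movement of the chain. Only differences enter $Q_{p,c}$, because a small common shift of all length variables is absorbed by the density $f$. Unlike the rate in Theorem~\ref{theo:main}, the threshold is the same for every $\alpha$.

\section{Consequences for Beta-Binomial mixtures}\label{sec:mix}

Let $k(\cdot\mid s)$, $s\in S$, be a density kernel. For $\kappa\le\infty$ consider the random density $\varphi^{(\kappa)}=\int_Sk(\cdot\mid s)\,\mu^{(\kappa)}(ds)$.

\begin{cor}\label{cor:mix}
For every kernel, $\inf\Esp\|\varphi^{(\kappa)}-\varphi^{(\infty)}\|_1\le D_\kappa$, where the infimum is over couplings. If $\kappa\to\infty$ and $n=o(\kappa)$, then the ratio of the marginal likelihoods of $n$ observations under the two mixtures tends to $1$ in probability, under either marginal law.
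\end{cor}

Thus, for data generated from either model, the Bayes factor cannot distinguish a value $\kappa\gg n$ from $\kappa=\infty$.

\section{Discussion}

The Geometric limit of the BBSB prior is governed by three different scales. The distance between the priors depends on the mass that $v_1$ places near $\kappa^{-1/2}$, the ordering of the weights on the mass it places near $\kappa^{-1/3}$, and the separation of samples on the ratio $n/\kappa$. For $\alpha=1$, two given consecutive weights are out of order with probability of order $\kappa^{-1/3}$, although the priors are already within order $\kappa^{-1/2}\log\kappa$ of each other.

Our lower bounds concern the total variation cost and direct samples from the random measure. For weaker costs, or after smoothing by a kernel, we prove only upper bounds, and the exact rates may depend on $P_0$ and on the kernel. It would also be of interest to treat the non-stationary chains of \cite{GLMP26}, for which the limiting weights are no longer Geometric.

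\appendix
\section{Appendix}

\subsection{Distances and limit theorems}

We use three standard facts about the Wasserstein distance of order one on a Polish metric space \citep{V09}. It equals the supremum of the differences of expectations of $1$-Lipschitz functions. On a bounded set it metrises weak convergence. On $\R$ it is attained and equals the $L^1$ distance between the distribution functions.

We also use Skorokhod's representation theorem and the following two results. In both the limit is continuous, so a Skorokhod representation converges locally uniformly.
\begin{itemize}
\item[(M)] Consider a sequence of martingales started at $0$, each moving on a deterministic time grid. Suppose that, for each $t$, the predictable quadratic variation at $t$ tends to $2t$ in probability, and the sum of the fourth moments of the increments up to $t$ tends to $0$. Then the martingales converge in distribution to $\sqrt2B$ \citep{H82}.
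\item[(D)] Consider Markov chains on subsets of $\R$, with time step $h\to0$ and a fixed initial point. Suppose that $h^{-1}$ times the first, second and fourth moments of a step from $x$ converge to $b(x)$, $a(x)$ and $0$, uniformly over bounded sets of states. If $a$ and $b$ are continuous and their martingale problem is well posed, then the chains converge in distribution to its solution \citep[Section 8.7]{D96}.
\end{itemize}

Decreasing rearrangement is a contraction for $\|\cdot\|_1$ on nonnegative sequences and functions. Indeed, with $|\cdot|$ denoting counting or Lebesgue measure of a set,
\begin{equation}\label{eq:contr}
\|w-w'\|_1=\int_0^\infty|\{w>t\}\triangle\{w'>t\}|\,dt\ge\int_0^\infty\big||\{w>t\}|-|\{w'>t\}|\big|\,dt=\|w^\downarrow-w'^\downarrow\|_1.
\end{equation}
It follows that
\begin{equation}\label{eq:reduce}
D_\kappa=\inf\Esp\|\dW-g(\lambda)\|_1,
\end{equation}
with the infimum over couplings of $\dW$ and $\lambda\sim\Be(\alpha,\theta)$. For the inequality ``$\le$'', attach the same independent i.i.d.\ atoms to both sequences. For ``$\ge$'', note that the atoms of each measure are a.s.\ distinct, and apply \eqref{eq:contr} to the atom masses under an arbitrary coupling.

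\subsection{Proof of Proposition \ref{prop:moments}}

Put $s=\alpha+\theta$ and $m=\Esp[v_2\mid x_1]=(\alpha+x_1)/(s+\kappa)$. Uniformly in $p$,
\begin{equation}\label{eq:step}
\Esp_p[v_2-p]=\frac{\alpha-sp}{s+\kappa},\qquad
\mathsf{Var}_p(v_2)=\frac{2pq}{\kappa}+O(\kappa^{-2}),\qquad
\Esp_p(v_2-p)^4\le\frac{C(1+\kappa p)^2}{\kappa^4}.
\end{equation}
The first two follow from Proposition 2.1 of \cite{GMN20}, by which $\Esp_p v_2=(\alpha+\kappa p)/(s+\kappa)$ and
\[
\mathsf{Var}_p(v_2)=\frac{(\alpha+\kappa p)(\theta+\kappa q)+\kappa pq(s+\kappa)}{(s+\kappa)^2(s+\kappa+1)}.
\]
For the third, write $v_2-p=(v_2-m)+(m-\Esp_pm)+(\Esp_pm-p)$. The fourth central moment of $\Be(a,b)$ is
\[
\frac{3ab\,[ab(a+b-6)+2(a+b)^2]}{(a+b)^4(a+b+1)(a+b+2)(a+b+3)}\le\frac{3a(a+2)}{(a+b)^4},
\]
and that of $\Bin(\kappa,p)$ is at most $3(\kappa p)^2+\kappa p$. These bound the first two terms, and the last term is $O(1/\kappa)$.

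a) Consider the Doob decomposition of $v_j-p$. By \eqref{eq:step}, its predictable part is at most $sj/\kappa$ in absolute value, and $\Esp_pv_i\le p+\alpha i/\kappa$. Its martingale part therefore has variance at most
\[
C\sum_{i<j}\Big(\frac{\Esp_pv_i}{\kappa}+\frac1{\kappa^2}\Big)\le C\Big(\frac{jp}\kappa+\frac{j^2}{\kappa^2}\Big).
\]
This gives the first bound. The second follows because $\eps\le1$ means $1/\kappa\le p^2$.

b) Put $\sigma^2=pq/\kappa$. By the binomial central limit theorem, $(m-p)/\sigma\dto\mathsf N(0,1)$. Also, $x_1/(\kappa p)$ and $(\kappa-x_1)/(\kappa q)$ tend to $1$ in probability. A standardised Beta law is asymptotically normal when both parameters diverge. Hence the conditional law of $(v_2-m)/\sigma$ given $x_1$ tends to $\mathsf N(0,1)$ in probability. The two terms are thus asymptotically independent, and their sum tends to $\mathsf N(0,2)$. \qed

\subsection{Proof of Proposition \ref{prop:scaling}}

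(i) By Proposition~\ref{prop:moments} a), each $v_j$ tends to $\ell$ in probability. By b) and the Markov property, the conditional law of $y_{j+1}-y_j$ given $v_1,\ldots,v_j$ then tends to $\mathsf N(0,2\ell(1-\ell))$ in probability. Induction on $j$ gives independent limiting increments with this law.

(ii) We use \eqref{eq:step} and Proposition~\ref{prop:moments} a), with $t$ fixed. For $j\le t/p+1$, the predictable part of $y_j$ is at most $st\eps\to0$ in absolute value. In the same range, $\Esp_p|v_j/p-1|=O(\eps)$ and $\Esp_pv_j^2=O(p^2)$. The predictable quadratic variation of the martingale part is
\[
\sum_{j\le t/p}\big(2v_j(1-v_j)+O(1/\kappa)\big),
\]
which therefore tends to $2t$ in mean. Each martingale increment has fourth moment at most $C(\kappa^{-2}+\Esp_pv_j^2)=O(p^2)$, so these moments sum to $O(p)$. Now apply (M).

(iii) Take $h=\kappa^{-1/2}$ and consider the chain $v_j/h$. By \eqref{eq:step} with $p=hx$, the moment conditions in (D) hold with $b(x)=\alpha$ and $a(x)=2|x|$. The martingale problem is well posed, and its solution from $x>0$ is \eqref{eq:X} \citep[Section XI.1]{RY99}. \qed

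\subsection{Proof of Theorem \ref{theo:main}}

We begin with three lemmas. For a sequence $v$ in $[0,1]$, let $w(v)$ denote its stick-breaking weights and let $v_{>j}=(v_{j+1},v_{j+2},\ldots)$.

\begin{lem}\label{lem:det}
Let $p\in(0,1)$, $\eps>0$ and $v_j=p(1+\eps y_j)\in[0,1]$ be deterministic. With $g_j=g_j(p)$,
\begin{align}
\|w(v)-g(p)\|_1&\le2\eps\sum_{j}g_j|y_j|,\label{eq:first}\\
\|w(v)-g(p)-\eps L_py\|_1&\le2\eps^2\sum_{j,k}g_jg_k|y_jy_{j+k}|.\label{eq:second}
\end{align}
Moreover, for $0<p<u<1$,
\begin{equation}\label{eq:curve}
\frac{u-p}{4u}\le\|g(u)-g(p)\|_1\le2\log\frac up.
\end{equation}
\end{lem}

\begin{proof}
Let $e_j$ be the $j$th unit sequence, and let $\tau_j$ shift a sequence $j$ places to the right. Replace $v_1,v_2,\ldots$ by $p$ one at a time. The weights before the $j$th replacement minus those after it equal $q^{j-1}(v_j-p)(e_j-\tau_jw(v_{>j}))$. After $j$ replacements the weights are within $2q^j$ of $g(p)$. Hence
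\[
w(v)-g(p)=\eps\sum_jg_jy_j\big(e_j-\tau_jw(v_{>j})\big),
\]
which gives \eqref{eq:first}. Next, $g_ig_{j-i}=g_jp/q$ for $i<j$, so $L_py=\sum_jg_jy_j(e_j-\tau_jg(p))$. Subtracting, and applying \eqref{eq:first} to each $v_{>j}$, gives \eqref{eq:second}.

Applying \eqref{eq:first} with base point $u$ gives $\|g(u)-g(p)\|_1\le2(u-p)/u\le2\log(u/p)$. For the lower bound,
\[
\|g(u)-g(p)\|_1\ge\sum_j(1-u)^{j-1}\big(g_j(u)-g_j(p)\big)=\frac{u-p}{(2-u)(u+p-up)}\ge\frac{u-p}{4u}.\qedhere
\]
\end{proof}

Under $\Prob_p$ the Beta chain satisfies $v_j=p(1+\eps y_j)$ with $\eps=\eps_\kappa(p)$. Since $\sum_jg_j(1+jp)^2\le5$, we deduce from \eqref{eq:contr}, \eqref{eq:first}, Jensen's inequality and Proposition~\ref{prop:moments} a) that
\begin{equation}\label{eq:apriori}
\Esp_p\|\dW-g(p)\|_1^2\le\Esp_p\|W-g(p)\|_1^2\le C\min(1,\eps^2)
\end{equation}
for all $p$ and $\kappa$. Define the rescaled fluctuation of the ranked weights by
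\[
H=\eps^{-1}\iota_p\big(\dW-g(p)\big).
\]
Call a sequence of pairs $(\kappa,p)$ \emph{regular with limit $\ell$} if $p\to\ell\in[0,1)$ and $\eps\to0$. Along such a sequence $\kappa\to\infty$. Note also that $p\mapsto T_p$ is continuous from $[0,1)$ to $L^1$, by a.e.\ convergence and the bound $|T_p(t)|\le e^{1-t}(1+t/q)$. The series for $L_p$ in the last proof shows that $\|T_p\|_1\le2$.

Rearrangement is known to leave first-order fluctuations around a fixed, strictly decreasing sequence unchanged \citep[see][]{JW09}. The next lemma uses this principle also as $p\to0$, when the gaps between the weights vanish and $W$ may have many inversions.

\begin{lem}\label{lem:clt}
Along a regular sequence with limit $\ell$, $H\dto Z_\ell$ in $L^1$ under $\Prob_p$.
\end{lem}

\begin{proof}
With $j=\lfloor t/p\rfloor+1$ we have $(\iota_pL_py)(t)=q^{j-1}(y_j-\frac pq\sum_{i<j}y_i)$. By Proposition~\ref{prop:scaling} (i) or (ii), Skorokhod's representation and bounded convergence, this converges in distribution to $Z_\ell$ in $L^1(0,t_0)$ for every $t_0$. By Proposition~\ref{prop:moments} a),
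\[
\Esp_p|(\iota_pL_py)(t)|\le Cq^{-1}e^{-t}(1+t)^2,
\]
so the convergence holds in $L^1$. By the same proposition, the right side of \eqref{eq:second} has expectation $O(\eps^2)$. Thus
\[
H':=\eps^{-1}\iota_p(W-g(p))\dto Z_\ell.
\]

By Skorokhod's representation, it remains to show that if deterministic weights satisfy $H'\to z$ in $L^1$, then also $H\to z$. Fix $\delta>0$. We claim that there are sequences $b$, depending on $(\kappa,p)$, such that $\limsup\|\iota_pb-z\|_1\le\delta$ and such that $g(p)+\eps b$ is eventually a decreasing nonnegative sequence.

If $\ell>0$, let $b$ agree with $\eps^{-1}(W-g(p))$ in its first $J$ coordinates and vanish afterwards, where $\int_{J\ell}^\infty|z|\le\delta$. These coordinates are bounded, and the first $J$ gaps of $g(p)$ have positive limits. This proves the claim.

If $\ell=0$, choose a smooth compactly supported $\zeta$ with $\|\zeta-z\|_1\le\delta$, and put $b_j=p\zeta(jp)$. Then $\iota_pb\to\zeta$ and $|b_j-b_{j+1}|\le p^2\|\zeta'\|_\infty$. For bounded $jp$, the gaps $g_j-g_{j+1}=p^2q^{j-1}$ are at least a positive multiple of $p^2$. As $\eps\to0$, the sequence $g(p)+\eps b$ is eventually decreasing. It is then nonnegative, because its terms tend to zero.

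Now \eqref{eq:contr}, applied to $W$ and $g(p)+\eps b$, gives $\|H-\iota_pb\|_1\le\|H'-\iota_pb\|_1$. Hence $\limsup\|H-z\|_1\le2\delta$, and $\delta$ is arbitrary.
\end{proof}

By \eqref{eq:apriori} and Fatou's lemma, $\Psi(\ell)\le\Esp\|Z_\ell\|_1\le C$. Moreover $\Psi(\ell)>0$. Indeed, $Z_\ell$ and $T_\ell$ are continuous at $0$ with $Z_\ell(0)=0$ and $T_\ell(0)=1$, and $Z_\ell\ne0$ a.s. So $Z_\ell$ is a.s.\ not a multiple of $T_\ell$.

\begin{lem}\label{lem:lower}
Let $\psi_\kappa(p)=\eps^{-1}\Esp_p\big[\inf_{0<u<1}\|\dW-g(u)\|_1\big]$. Then
\begin{equation}\label{eq:lower}
D_\kappa\ge\int_0^1\psi_\kappa(p)\,\eps_\kappa(p)f(p)\,dp,
\end{equation}
and $\liminf\psi_\kappa(p)\ge\Psi(\ell)$ along every regular sequence with limit $\ell$.
\end{lem}

\begin{proof}
Inequality \eqref{eq:lower} is immediate from \eqref{eq:reduce}. For the second claim we may assume $H\to Z_\ell$ a.s., and argue pathwise. Choose $u$ attaining the infimum up to $\eps^2$. Then $\|g(u)-g(p)\|_1\le2\eps\|H\|_1+\eps^2$. By \eqref{eq:curve}, $u=p(1+\eps a)$ with $a$ bounded along the sequence. Applying \eqref{eq:second} to the constant sequence $y_j=a$ gives
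\[
\eps^{-1}\|\dW-g(u)\|_1=\|H-aT_p\|_1+O(\eps)=\|Z_\ell-aT_\ell\|_1+o(1).
\]
Fatou's lemma completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{theo:main} (i) and (ii):}

Let $r_\kappa=\kappa^{-1/2}$ if $\alpha>1$, and $r_\kappa=\kappa^{-1/2}\log\kappa$ if $\alpha=1$. For large $\kappa$ put
\[
I_\kappa=\Big[\frac{\log\kappa}{\sqrt\kappa},\,1-\frac1{\log\kappa}\Big],\qquad
\nu_\kappa(dp)=r_\kappa^{-1}\eps_\kappa(p)f(p)\Ind_{I_\kappa}(p)\,dp.
\]
Direct integration shows that $\nu_\kappa$ converges weakly on $[0,1)$ to a finite measure $\nu$. Namely, $\nu(dp)=p^{-1}f(p)\,dp$ if $\alpha>1$, and $\nu=\frac\theta2\delta_0$ if $\alpha=1$. It also shows that
\begin{equation}\label{eq:off}
\int_{(0,1)\setminus I_\kappa}\min(1,\eps_\kappa(p))f(p)\,dp=o(r_\kappa);
\end{equation}
for $\alpha=1$ this integral is $O(\kappa^{-1/2}\log\log\kappa)$. We must prove that $D_\kappa/r_\kappa\to\int\Psi\,d\nu$. This limit lies in $(0,\infty)$ because $0<\Psi\le C$.

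Any sequence $p\in I_\kappa$ converging in $[0,1)$ as $\kappa\to\infty$ is regular. Apply Skorokhod's representation to the normalised measures $\nu_\kappa$, followed by Fatou's lemma. This gives the following principle.
\begin{itemize}
\item[($*$)] Let $\chi_\kappa\ge0$ be uniformly bounded functions on $I_\kappa$. If $\liminf\chi_\kappa(p)\ge\chi(\ell)$ whenever $I_\kappa\ni p\to\ell\in[0,1)$, then $\liminf\int\chi_\kappa\,d\nu_\kappa\ge\int\chi\,d\nu$. The same holds with $\limsup$ and $\le$.
\end{itemize}
By Lemma~\ref{lem:lower}, \eqref{eq:apriori} and ($*$), we obtain $\liminf D_\kappa/r_\kappa\ge\int\Psi\,d\nu$. We construct a matching coupling in two steps.

\emph{Step 1: shifting $v_1$.} Fix $\delta>0$. For $z\in L^1$, let $a_\delta(\ell,z)$ be the unique minimiser of the strictly convex function $a\mapsto\|z-aT_\ell\|_1+\delta a^2$. Comparison with $a=0$ gives $|a_\delta|\le K:=2/\delta$. By uniqueness, $a_\delta$ is jointly continuous and is odd in $z$. Put
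\[
\Psi_\delta(\ell)=\Esp\big[\min_a\big(\|Z_\ell-aT_\ell\|_1+\delta a^2\big)\big].
\]
Then $\Psi_\delta\le C$, and $\Psi_\delta\downarrow\Psi$ as $\delta\downarrow0$. With $H$ evaluated at $p=v_1$, define
\[
A=a_\delta(v_1,H)\Ind_{I_\kappa}(v_1),\qquad\hat\lambda=v_1+A/\sqrt\kappa.
\]
For large $\kappa$ we have $\hat\lambda\in(0,1)$. For $p\in I_\kappa$, inequality \eqref{eq:second} gives
\[
\eps^{-1}\Esp_p\|\dW-g(\hat\lambda)\|_1\le\Esp_p\|H-AT_p\|_1+2\eps K^2.
\]
By \eqref{eq:apriori}, the right side is bounded and $\|H\|_1$ is uniformly integrable. By Lemma~\ref{lem:clt}, its upper limit as $I_\kappa\ni p\to\ell$ is at most $\Psi_\delta(\ell)$. We use ($*$) on $I_\kappa$, and \eqref{eq:apriori} and \eqref{eq:off} on its complement, to get
\begin{equation}\label{eq:step1}
\limsup r_\kappa^{-1}\Esp\|\dW-g(\hat\lambda)\|_1\le\int\Psi_\delta\,d\nu.
\end{equation}

\emph{Step 2: restoring the marginal.} A small centred perturbation moves a smooth law by much less than its own size; \cite{MPS16} exploit this in a related setting. Here the perturbation is only asymptotically centred, and we need the estimate on a logarithmic scale.

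Let $F$ and $\hat F$ be the distribution functions of $v_1$ and $\hat\lambda$. On an extension of the probability space there is $\lambda\sim\Be(\alpha,\theta)$ with
\begin{equation}\label{eq:log}
\Esp|\log\hat\lambda-\log\lambda|=\int_0^1|\hat F(p)-F(p)|\,\frac{dp}p.
\end{equation}
Write $p_u=p-u/\sqrt\kappa$. Conditioning on $v_1$ gives $\hat F(p)-F(p)=\kappa^{-1/2}f(p)\chi_\kappa(p)$, where
\[
\chi_\kappa(p)=\int_{-K}^K\frac{f(p_u)}{f(p)}\big(\Prob_{p_u}[A\le u]-\Ind_{\{u\ge0\}}\big)\Ind_{I_\kappa}(p_u)\,du.
\]
The ratio $f(p_u)/f(p)$ tends to $1$ uniformly over $p_u\in I_\kappa$ and $|u|\le K$. So $\chi_\kappa$ is uniformly bounded.

Let $E_\kappa$ be the set of points within $K/\sqrt\kappa$ of an endpoint of $I_\kappa$. Then $\chi_\kappa$ vanishes outside $I_\kappa\cup E_\kappa$. On $E_\kappa$ we have $f(p)/p=O(\sqrt\kappa/\log\kappa)$, so $E_\kappa$ contributes $O(\kappa^{-1/2}/\log\kappa)=o(r_\kappa)$ to \eqref{eq:log}. The remaining contribution is $r_\kappa\int_{I_\kappa\setminus E_\kappa}|\chi_\kappa|\,d\nu_\kappa$.

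If $I_\kappa\setminus E_\kappa\ni p\to\ell\in[0,1)$, then $p_u\in I_\kappa$ is regular with limit $\ell$ for each $|u|\le K$. Lemma~\ref{lem:clt} and bounded convergence give
\[
\chi_\kappa(p)\to\int_{-K}^K\big(\Prob[a_\delta(\ell,Z_\ell)\le u]-\Ind_{\{u\ge0\}}\big)\,du=-\Esp[a_\delta(\ell,Z_\ell)]=0.
\]
The last equality holds because $Z_\ell$ is symmetric and $a_\delta$ is odd. By ($*$), the quantity \eqref{eq:log} is $o(r_\kappa)$. By \eqref{eq:curve}, so is $\Esp\|g(\hat\lambda)-g(\lambda)\|_1$. Together with \eqref{eq:reduce} and \eqref{eq:step1}, this yields $\limsup D_\kappa/r_\kappa\le\int\Psi_\delta\,d\nu$. Letting $\delta\downarrow0$ finishes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{theo:main} (iii):}

First, $\int_0^\infty X_t\,dt=\infty$ a.s. Indeed, on the event that this integral is finite, the martingale $X_t-x-\alpha t$ has finite quadratic variation and so converges. This forces $X_t\to\infty$, a contradiction. Hence $\rho_x$ is a.s.\ a probability density.

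Put $h=\kappa^{-1/2}$ and fix $x>0$. Take a Skorokhod representation of Proposition~\ref{prop:scaling} (iii), and let $j=\lfloor t/h\rfloor+1$. Then $v_j/h\to X_t$, $\sum_{i<j}v_i\to\int_0^tX_u\,du$ and $\sum_{i<j}v_i^2\to0$. So $\iota_hW\to\rho_x$ pointwise, and in $L^1$ by Scheff\'e's lemma. By \eqref{eq:contr}, $\iota_h\dW\dto\rho_x^\downarrow$ under $\Prob_{hx}$. Likewise $\iota_hg(hx)\to\bar\rho_x$ in $L^1$.

For $1$-Lipschitz $\phi$ put
\[
G_\kappa^\phi(x)=\Esp_{hx}[\phi(\iota_h\dW)]-\phi(\iota_hg(hx)),\qquad G^\phi(x)=\Esp[\phi(\rho_x^\downarrow)]-\phi(\bar\rho_x).
\]
All the arguments of $\phi$ lie in the unit ball of $L^1$, so $\sup_\phi|G_\kappa^\phi(x)-G^\phi(x)|\to0$ for each $x$. By \eqref{eq:apriori}, $|G_\kappa^\phi(x)|\le C\min(1,1/x)$, and the same bound follows for $G^\phi$. As $\alpha<1$, the function $x^{\alpha-1}\min(1,1/x)$ is integrable. In particular $\Lambda_\alpha<\infty$. By \eqref{eq:reduce}, duality and the substitution $p=hx$,
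\[
\mathsf B(\alpha,\theta)\,\kappa^{\alpha/2}D_\kappa=\sup_\phi\int_0^{1/h}x^{\alpha-1}(1-hx)^{\theta-1}G_\kappa^\phi(x)\,dx.
\]
The range $x>1/(2h)$ contributes $O(h^{1-\alpha})$, uniformly in $\phi$. On the remaining range, dominated convergence applies uniformly in $\phi$. So the right side tends to $\Lambda_\alpha$.

It remains to prove positivity. There is an $M$ such that $\psi_\kappa(p)\ge\Psi(0)/2$ whenever $M/\sqrt\kappa\le p\le1/M$. Otherwise, letting $M\to\infty$ would produce a regular sequence with limit $0$ that contradicts Lemma~\ref{lem:lower}. Restricting \eqref{eq:lower} to $[Mh,2Mh]$ now gives
\[
\Lambda_\alpha\ge\frac{\Psi(0)}2\int_M^{2M}x^{\alpha-2}\,dx>0.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:order}}

Up to a null set, $w_{j+1}\ge w_j$ if and only if $v_{j+1}\ge v_j/(1-v_j)$. By stationarity,
\begin{equation}\label{eq:inv}
\Prob[w_{j+1}\ge w_j]=\int_0^{1/2}\Prob_p[v_2\ge p/q]\,f(p)\,dp.
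\end{equation}
We first bound the integrand. Let $p<1/2$, $u=p/q$ and $a=\lceil\alpha\rceil$, and let $x'\sim\Bin(\kappa,u)$ be independent of $x_1$. For $x<\kappa$, the law $\Be(\alpha+x,\theta+\kappa-x)$ is stochastically smaller than $\Be(a+x,\kappa-x)$. The latter is the law of the $(a+x)$th smallest of $\kappa+a-1$ independent uniform variables. Hence
\[
\Prob[v_2\ge u\mid x_1=x]\le\Prob[x'\le x+a-1],
\]
and this is trivially true for $x=\kappa$ as well. Take $z=\sqrt{p/u}=\sqrt q\in(2^{-1/2},1)$. Markov's inequality gives
\[
\Prob_p[v_2\ge u]\le z^{1-a}\,\Esp_p[z^{x'-x_1}]\le2^{\alpha/2}e^{\kappa u(z-1)+\kappa p(1/z-1)}=2^{\alpha/2}e^{-\kappa(\sqrt u-\sqrt p)^2}\le2^{\alpha/2}e^{-\kappa p^3/4}.
\]

Now substitute $p=t\kappa^{-1/3}$ in \eqref{eq:inv}. The event $v_2\ge p/q$ is the event $y_2/\sqrt{pq}\ge(t/q)^{3/2}$. By Proposition~\ref{prop:moments} b), its probability tends to $\Prob[\sqrt2\,\eta\ge t^{3/2}]$, where $\eta$ is standard normal. The bound above justifies dominated convergence, so
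\[
\mathsf B(\alpha,\theta)\,\kappa^{\alpha/3}\,\Prob[w_{j+1}\ge w_j]\to\int_0^\infty t^{\alpha-1}\Prob[\sqrt2\,\eta\ge t^{3/2}]\,dt=\frac{\Esp[(2\eta^2)^{\alpha/3}]}{2\alpha}.
\]
Finally, $\Esp[(2\eta^2)^{\alpha/3}]=4^{\alpha/3}\Gamma(\alpha/3+1/2)/\sqrt\pi$. \qed

\subsection{Proof of Theorem \ref{theo:sample}}

Write $\gamma_i=\xi_{d_i}$, where the labels $d_i$ are conditionally i.i.d.\ with law $W$. Let $N_j=\#\{i\le n:d_i=j\}$ and $R_j=n-\sum_{i<j}N_i$. Given the length variables and $N_1,\ldots,N_{j-1}$, the count $N_j$ is $\Bin(R_j,v_j)$. The same notation is used for the Geometric model, in which $v_j=v_1$ for all $j$.

The first lemma discards the counts of large labels. Inequality \eqref{eq:hell} in its proof is a Hellinger counterpart of the Kullback--Leibler expansion of \citet[Theorem 1]{PDM23}.

\begin{lem}\label{lem:trunc}
Let $n,\kappa\to\infty$ with $n/\kappa$ bounded. Let $\Delta_J$ be the total variation distance between the laws of $(N_1,\ldots,N_J)$ in the two models. Then $\limsup(\Delta(n,\kappa)-\Delta_J)\le\omega_J$, where $\omega_J\to0$ as $J\to\infty$.
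\end{lem}

\begin{proof}
Let $u\in(0,1)$, and let $v$ be a sequence in $(0,1)$ whose weights sum to one. The affinity $\mathcal A(v)=\sum_j\sqrt{w_j(v)g_j(u)}$ satisfies
\[
\mathcal A(v)=\sqrt{v_1u}+\sqrt{(1-v_1)(1-u)}\,\mathcal A(v_{>1}).
\]
Also $1-\sqrt{v_1u}-\sqrt{(1-v_1)(1-u)}\le(v_1-u)^2/(2u(1-u))$. Iterating, and using $\dTV^2\le1-\mathcal A^{2m}\le2m(1-\mathcal A)$ for $m$-fold products, we get
\begin{equation}\label{eq:hell}
\dTV\big(w(v)^{\otimes m},g(u)^{\otimes m}\big)^2\le\frac m{u(1-u)}\sum_{k\ge1}(1-u)^{(k-1)/2}(v_k-u)^2.
\end{equation}

Given the length variables and $N_1,\ldots,N_J$, the labels $1,\ldots,J$ occupy uniformly chosen positions. The other $R_{J+1}$ labels, after subtracting $J$, are i.i.d.\ with law $w(v_{>J})$. Replace this law by $g(u)$, with $u=(N_1+1)/(n+2)$. The modified sample is then generated from $(N_1,\ldots,N_J)$ by the same Markov kernel in both models. So the two modified laws are within $\Delta_J$ of each other.

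By \eqref{eq:hell}, in either model the modification changes the law of the sample by at most $\Esp[\min(1,\sqrt\Xi)]$, where
\[
\Xi=\frac{R_{J+1}}{u(1-u)}\sum_{k\ge1}(1-u)^{(k-1)/2}(v_{J+k}-u)^2.
\]
Fix $v_1=p$. With probability tending to one, $p/2\le u\le(1+p)/2$ and $R_{J+1}\le2nq^J$. By Proposition~\ref{prop:moments} a) and the boundedness of $n/\kappa$, we have $n\Esp_p(v_{J+k}-u)^2=O((J+k)^2)$, uniformly in $J$ and $k$. Hence
\[
\limsup\Esp_p[\min(1,\sqrt\Xi)]\le\min(1,C_pJq^{J/2}),
\]
where $C_p<\infty$ does not depend on $J$. By the reverse Fatou lemma we may take $\omega_J=2\int_0^1\min(1,C_pJq^{J/2})f(p)\,dp$, which tends to $0$.
\end{proof}

\begin{lem}\label{lem:llt}
Let $n,\kappa\to\infty$ with $n/\kappa\to c<\infty$. Then $\Delta_J\to\Phi_J(c)$, where $\Phi_J$ is defined as $\Phi$ with $Q_{p,c}$ and $Q_{p,0}$ restricted to their first $J-1$ coordinates.
\end{lem}

\begin{proof}
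Let $U_j$ be independent and uniform on $[0,1)$, and put $\hat v_j=(N_j+U_j)/(R_j+1)$. The counts are recovered recursively from $N_j=\lfloor(R_j+1)\hat v_j\rfloor$. So $\Delta_J$ is also the distance between the two laws of
\[
\Theta=\big(\hat v_1,\sqrt n(\hat v_2-\hat v_1),\ldots,\sqrt n(\hat v_J-\hat v_{J-1})\big).
\]

Let $V^{(n)}=\sqrt n(\hat v_j-v_1)_{j\le J}$. Suppose first that $v_1=p$ is fixed and that the $v_j$ are deterministic, with $\sqrt n(v_j-p)\to b_j$. For large $n$, the density of $V^{(n)}$ at a fixed $z\in\R^J$ is
\[
\prod_{j\le J}\frac{R_j+1}{\sqrt n}\,\Bin(N_j\mid R_j,v_j),\qquad\text{where } N_j=\lfloor(R_j+1)(p+z_j/\sqrt n)\rfloor.
\]
Here $R_j/n\to q^{j-1}$ and $(N_j-R_jv_j)/\sqrt n\to q^{j-1}(z_j-b_j)$. By the de Moivre--Laplace local limit theorem, the density converges to that of independent $\mathsf N(b_j,pq\cdot q^{-(j-1)})$ variables. By Scheff\'e's lemma, the convergence holds in total variation.

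In the BBSB model, Proposition~\ref{prop:scaling} (i) gives $\sqrt n(v_j-p)_{j\le J}\dto\big(\sqrt{2cpq}\sum_{i<j}\eta_i'\big)_{j\le J}$ under $\Prob_p$. Take a Skorokhod representation, average the preceding convergence, and then integrate over $p$. This shows that $(v_1,V^{(n)})\to(\lambda,V)$ in total variation, where, given $\lambda=p$, the vector $V$ equals $\sqrt{pq}\,(Y_1,\ldots,Y_J)$.

The pair $(\lambda,V)$ has a density $\pi(p,z)$. By continuity of translations, $\pi(p-z_1/\sqrt n,z)\to\pi(p,z)$ in $L^1(\R^{J+1})$. Since $\hat v_1=v_1+V_1^{(n)}/\sqrt n$, it follows that $(\hat v_1,V^{(n)})\to(\lambda,V)$ in total variation. Hence
\[
\Theta\to(\lambda,V_2-V_1,\ldots,V_J-V_{J-1})
\]
in total variation. The same holds in the Geometric model with $0$ in place of $c$. The two limits have the same first marginal, so their distance is $\Phi_J(c)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{theo:sample}:}

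We may assume $n\to\infty$. This is automatic if $c>0$. If $c=0$, replace $n$ by $\max(n,\lceil\sqrt\kappa\rceil)$, which cannot decrease $\Delta$.

In both models,
\begin{equation}\label{eq:freq}
\Esp\sum_j(N_j/n-w_j)^2\le1/n.
\end{equation}
Together with \eqref{eq:apriori}, this shows that $\sup_j|N_j/n-g_j(v_1)|\to0$ in probability. Fix $J$. With probability tending to one, $N_1,\ldots,N_J$ are then the $J$ largest multiplicities in the sample, in decreasing order. They thus agree with a function of the sample, so $\Delta(n,\kappa)\ge\Delta_J-o(1)$.

Let $c<\infty$. Lemmas~\ref{lem:trunc} and~\ref{lem:llt} give
\[
\Phi_J(c)\le\liminf\Delta(n,\kappa)\le\limsup\Delta(n,\kappa)\le\Phi_J(c)+\omega_J.
\]
Cylinder sets generate the product $\sigma$-algebra, so $\Phi_J(c)\uparrow\Phi(c)$. Hence $\Delta(n,\kappa)\to\Phi(c)$.

Let $c=\infty$. By \eqref{eq:freq},
\[
\sqrt\kappa\Big(\frac{N_2}n-\frac{N_1}n\Big(1-\frac{N_1}n\Big)\Big)=(1-v_1)y_2+O_{\Prob}\big(\sqrt{\kappa/n}\big).
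\]
In the Geometric model this tends to $0$ in probability. In the BBSB model it converges to a law with no atom at $0$, by Proposition~\ref{prop:moments} b). So $\Delta_2\to1$, and hence $\Delta(n,\kappa)\to1$.

Clearly $\Phi(0)=0$. Let $0<c<\infty$. The first coordinates of $Q_{p,c}$ and $Q_{p,0}$ have different variances, so $\Phi(c)>0$. Given $(\eta_i')_{i\ge1}$, the sequence $(q^{(j-1)/2}Y_j)_{j\ge1}$ is a standard Gaussian sequence plus a shift. The squared Euclidean norm of the shift has mean $2c\sum_j(j-1)q^{j-1}<\infty$. By the Cameron--Martin theorem, $Q_{p,c}\ll Q_{p,0}$, so $\Phi(c)<1$. Statements (i) and (ii) follow by passing to subsequences along which $n/\kappa$ converges in $[0,\infty]$. \qed

\subsection{Proof of Corollary \ref{cor:mix}}

A Markov kernel contracts total variation, which gives the first claim. For the same reason, the marginal densities $m_\kappa$ and $m_\infty$ of $n$ observations satisfy $\|m_\kappa-m_\infty\|_1\le2\Delta(n,\kappa)$. This tends to $0$ by Theorem~\ref{theo:sample}. By Markov's inequality, $m_\kappa/m_\infty\to1$ in probability under $m_\infty$. As the two laws merge in total variation, the same holds under $m_\kappa$. \qed

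\end{document}
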